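# How many rounds of split cuts can extended formulations save?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bodur, Dash and Günlük showed that every 0-1 mixed-integer set has an extended LP formulation with an integral split closure, and they constructed a strongest extended LP formulation for general mixed-integer sets. We determine the worst-case gain from additional continuous variables when the integer variables are general. Consider bounded pure integer programs with integral data and $m$ inequalities, together with a valid integral inequality whose violation, like every slack, is less than $\Delta$ on the LP relaxation. For large $m$ and $\Delta\ge m^{22}$, deriving the inequality takes $\Theta(m^2\log\Delta)$ rounds of split cuts in the worst case, both in the original space and in the best extended formulation. If a new extended LP formulation is chosen before every round, the worst case drops to $\Theta(m\log\Delta)$, and reaching this order can require $\Omega(m\log\Delta)$ formulations. Our formulations have $O(m^2)$ additional variables and do not use the vertices of the relaxation. They are polyhedral approximations, with no bound on the number of inequalities, of an explicit semidefinite formulation. The lower bounds hold for convex extended formulations of any size.

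## 1 Introduction

An extended LP formulation of a mixed-integer set describes its LP relaxation as the projection of a polyhedron with additional continuous variables. The LP bound does not change, but split cuts can become stronger. Bodur, Dash and Günlük [6] proved that, for a set with $n_1$ binary variables, one round of split cuts on a suitable formulation gives the integer hull. In the original space $n_1$ rounds can be necessary [12].

For general integer variables, they constructed a formulation whose split closure is at least as strong as that of any other. They also observed that no formulation helps when the relaxation is a simplex. This leaves open whether the factor $n_1$ gained in the 0-1 case has any counterpart for general sets.

In this paper we show that it does, provided that the formulation is renewed between rounds. Our parameters are the number $m$ of inequalities and a bound $\Delta$ on the slacks and on the violation of the inequality to be derived. For bounded pure integer programs with integral data, large $m$ and $\Delta\ge m^{22}$, we obtain the following.

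| Split cuts are applied to | Worst-case number of rounds |
|---|---|
| the original formulation | $\Theta(m^2\log\Delta)$ |
| the best extended formulation, chosen once | $\Theta(m^2\log\Delta)$ |
| a new extended LP formulation in every round | $\Theta(m\log\Delta)$ |

All three lower bounds come from one example. Deriving its inequality with $\lambda$ successive extended formulations takes
$$\Omega\big(\min\{m^2\log\Delta,\ m^2\log^2\Delta/\lambda\}\big)$$
rounds. Thus even $\log\Delta$ applications of the construction in [6] gain at most a constant factor on this example.

The upper bounds also hold for bounded mixed-integer sets, up to an additive tolerance. If the formulation of [6] is used in every round, then $O(n_1\log^2(n_1+1)\log\Delta)$ rounds suffice for $n_1$ integer variables, however large $m$ is. We count rounds, and make no claim about the cost of carrying out a round.

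The closest result on split rank is due to Bhardwaj and Narayanan [4], who proved that the split rank of a pure integer program is polynomial in its encoding length. In our parameters, their argument gives $O(n^2m\log^2\Delta)$ rounds for $n$ variables. We follow them in shifting the slacks by one and tracking a function of the slacks and the violation. As a by-product we improve their bound, for polytopes, to $O(nm\log\Delta)$. Earlier lower bounds in the original space include $\Omega(n)$ with $O(n)$ inequalities [13], and $\Omega(\log\Delta)$ in dimension three [10].

Repeated lifting and projection of 0-1 sets goes back to Lovász and Schrijver [16], and was combined with split cuts in [7]. Dash, Günlük and Hildebrand [14] study formulations with additional integer variables. Here, as in [6], every additional variable is continuous.

## 2 Preliminaries

Let $n=n_1+n_2$ with $n_1\ge1$. We call the points of $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ *mixed-integer points*, and the elements of $\mathbb Z^{n_1}\times\{0\}^{n_2}$ *split vectors*. We write $\mathbf 1$ for the all-ones vector and $t^+=\max\{t,0\}$.

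### 2.1 Split cuts and extended formulations

A convex set $Q\subseteq\mathbb R^{n+q}$ is an *extended formulation* of $\operatorname{proj}_x(Q)$. We call it an *extended LP formulation* if it is a rational polytope. For a split vector $w$ and $\gamma\in\mathbb Z$, let
$$S(w,\gamma)=\{(x,y):\gamma<w^Tx<\gamma+1\},\qquad \mathcal S(Q)=\bigcap_{w,\gamma}\operatorname{conv}(Q\setminus S(w,\gamma)).$$
We write $\mathcal S^r(Q)$ for the result of $r$ rounds of this operation. The split closure of a rational polytope is again a rational polytope [11].

A *procedure with $\lambda$ stages* starts from $P^0=P$. In stage $j$ it chooses an extended formulation $Q^j$ of $P^{j-1}$ and an integer $r_j\ge1$, and sets
$$P^j=\operatorname{proj}_x(\mathcal S^{r_j}(Q^j)).$$
It uses $R=\sum_jr_j$ rounds and *derives* the inequalities valid for $P^\lambda$.

**Definition 2.1.** *Let $\Delta\ge2$. An $(m,\Delta)$-instance consists of a nonempty rational polytope $P=\{x\in\mathbb R^n:a_i^Tx\le b_i,\ i=1,\dots,m\}$ and a function $g(x)=c^Tx-d$ such that, with $s_i(x)=b_i+1-a_i^Tx$,*

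*(i) $g,s_1,\dots,s_m\le\Delta$ on $P$, and*

*(ii) there is no mixed-integer point at which $g,s_1,\dots,s_m$ are all positive.*

*The instance is pure if $n_2=0$ and all data are integral.*

Note that $s_i\ge1$ on $P$, and that $n\le m$ as $P$ is bounded. For a pure instance, (ii) says exactly that $g\le0$ is valid for $P\cap\mathbb Z^n$.

For a split vector $w$, let $\mu_w(x)=2\theta(1-\theta)$, where $\theta$ is the fractional part of $w^Tx$.

**Lemma 2.2.** *Let $Q$ be convex and let $(\bar x,\bar y)\in\operatorname{conv}(Q\setminus S(w,\lfloor w^T\bar x\rfloor))$. If $F$ is concave on $Q$ and $F(x,y)\ge|w^T(x-\bar x)|$ on $Q$, then $F(\bar x,\bar y)\ge\mu_w(\bar x)$.*

**Proof.** Put $t=w^Tx-\lfloor w^T\bar x\rfloor$, and let $\theta$ be its value at $\bar x$. Outside the split set we have $t\notin(0,1)$, and therefore $F\ge|t-\theta|\ge\theta+(1-2\theta)t$. By concavity, $F\ge\theta+(1-2\theta)t$ holds on the convex hull of these points. Now take $t=\theta$. □

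### 2.2 Lattice-free sets and random splits

An extended formulation can combine many splits, so we need a distribution of good split vectors. We use Fourier coefficients as probabilities, an idea from Banaszczyk [2] and Aharonov and Regev [1]. Norms of functions are $L^2$ norms.

**Lemma 2.3.** *Let $D=-D\subseteq\mathbb R^n$ be bounded and convex, and suppose that $\bar x+D$ contains no mixed-integer point. Let $f$ be a Lipschitz function that vanishes outside $D/2$, with $\|f\|=1$. Then there is a random split vector $w$ such that*
$$\mathbb E\,\mu_w(\bar x)\ge\frac14,\qquad \mathbb E\,(w^Tv)^2\le\frac{\|\partial_vf\|^2}{4\pi^2}\quad\text{for all }v\in\mathbb R^n.$$

**Proof.** Write $v'$ for the first $n_1$ components of $v$. On the torus $\mathbb R^{n_1}/\mathbb Z^{n_1}$ define
$$F(z)=\Big(\sum_{k\in\mathbb Z^{n_1}}\int_{\mathbb R^{n_2}}f(z+k,y)^2\,dy\Big)^{1/2}.$$
As $\|F\|=1$, we may choose $w$ with probability $|\hat F(w')|^2$. Parseval's identity and the triangle inequality, applied for each fixed $z$, give
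$$4\,\mathbb E\sin^2(\pi w^Tv)=\|F(\cdot+v')-F\|^2\le\|f(\cdot+v)-f\|^2\le\|\partial_vf\|^2. \tag{1}$$
Replace $v$ by $tv$, divide by $t^2$ and let $t\to0$. Fatou's lemma yields the second claim.

Suppose that $F(z)$ and $F(z+\bar x')$ are both nonzero. Then there are $u,v\in D/2$ with $u'\equiv z$ and $v'\equiv z+\bar x'$ modulo $\mathbb Z^{n_1}$. But then $\bar x+u-v$ is a mixed-integer point of $\bar x+D$, a contradiction. Hence $F$ and $F(\cdot+\bar x')$ are orthogonal, and the equality in (1) gives $\mathbb E\sin^2(\pi w^T\bar x)=1/2$. The first claim follows from $\sin^2(\pi\theta)\le4\theta(1-\theta)$ for $\theta\in[0,1]$. □

For polyhedral $D$ we use a product of cosines, modelled on the first Dirichlet eigenfunction of a box.

**Lemma 2.4.** *Let $\ell_0,\dots,\ell_m$ be linear forms such that $D=\{v:|\ell_i(v)|<1\text{ for all }i\}$ is bounded. There is a Lipschitz function $f$ that vanishes outside $D/2$, with $\|f\|=1$ and $\|\partial_vf\|^2\le\pi^2\sum_i\ell_i(v)^2$ for all $v$.*

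**Proof.** Discard the forms that are zero. Let $f$ be the normalized multiple of $\prod_i\cos(\pi\ell_i)$ on $D/2$, and zero elsewhere. The function $\partial_v(f^2)$ is Lipschitz with compact support, so $\int\partial_v^2(f^2)=0$. On $D/2$ we have $\partial_v^2(f^2)=4(\partial_vf)^2+2f^2\partial_v^2\ln f$. Consequently,
$$\|\partial_vf\|^2=\frac{\pi^2}2\sum_i\ell_i(v)^2\int_{D/2}\frac{f^2}{\cos^2(\pi\ell_i)}.$$

Fix $i$, and let $\rho$ be the marginal of the $i$th integrand under $\ell_i$. The integrand is even and log-concave, so by Prékopa's theorem $\rho$ is even and log-concave. Thus $\rho(t)$ and $\cos^2(\pi t)$ are both nonincreasing in $|t|$ on $(-1/2,1/2)$. Chebyshev's integral inequality gives
$$1=\int\rho(t)\cos^2(\pi t)\,dt\ge\frac12\int\rho(t)\,dt.$$
Each integral in the sum is therefore at most 2. □

## 3 Extended formulations for general mixed-integer sets

Fix an $(m,\Delta)$-instance. We measure progress by the largest value on the current relaxation of
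$$\Psi(x)=\frac{(g(x)^+)^{2m+2}}{s_1(x)\cdots s_m(x)}.$$

For $\psi>0$, let $W(\psi)$ be the set of triples $(x,\sigma,Y)$, where $x\in P$, $\sigma=(\sigma_0,\dots,\sigma_m)\ge0$, and $Y$ is a symmetric matrix indexed by $0,\dots,m$, such that
$$Y\succeq\sigma\sigma^T,\qquad Y_{ii}=s_i(x)\quad(i=1,\dots,m), \tag{2}$$
$$g(x)\le Y_{00}\le\big(\psi\,\sigma_0^2\sigma_1^2\cdots\sigma_m^2\big)^{1/(2m+3)}. \tag{3}$$
The right-hand side of (3) is a geometric mean, so $W(\psi)$ is convex. It is compact, as $Y_{ii}\le\Delta$ for $i\ge1$ and $Y_{00}^{2m+3}\le\psi Y_{00}\Delta^m$.

Every $x\in P$ with $\Psi(x)\le\psi$ has a pre-image in $W(\psi)$, namely $\sigma_0=\sqrt{g(x)^+}$, $\sigma_i=\sqrt{s_i(x)}$ and $Y=\sigma\sigma^T$. Therefore, if $P'\subseteq P$ is convex and $\Psi\le\psi$ on $P'$, then
$$\{(x,\sigma,Y)\in W(\psi):x\in P'\} \tag{4}$$
is an extended formulation of $P'$. It has $O(m^2)$ additional variables.

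### 3.1 One round of split cuts

We next compare the progress made by one round in the extended space with that made in the original space.

**Lemma 3.1.** *(i) If $\bar x\in\operatorname{proj}_x(\mathcal S(W(\psi)))$, then $\Psi(\bar x)<\psi/(1+\frac1{20})$.*

*(ii) If $P'\subseteq P$ is convex, $\Psi\le\psi$ on $P'$, and $\bar x\in\mathcal S(P')$, then $\Psi(\bar x)<\psi/(1+\frac1{20n_1})$.*

**Proof.** We may assume that $g(\bar x)>0$. Define $\delta$ by $1+\delta=\psi/\Psi(\bar x)$. Put $s_0=g$ and, for $i=0,\dots,m$,
$$\bar s_i=s_i(\bar x),\qquad \ell_i(v)=s_i(\bar x+v)/\bar s_i-1.$$

Consider the following affine functions on $W(\psi)$:
$$\xi_i=\frac{\sigma_i}{\sqrt{\bar s_i}}-1,\qquad M_{ij}=\frac{Y_{ij}}{\sqrt{\bar s_i\bar s_j}}-\xi_i-\xi_j-1,\qquad \zeta=\frac{Y_{00}-g(x)}{\bar s_0}.$$
By (2) and (3) we have $M\succeq\xi\xi^T$, $\zeta\ge0$ and
$$\ell_0(x-\bar x)=2\xi_0+M_{00}-\zeta,\qquad \ell_i(x-\bar x)=2\xi_i+M_{ii}\quad(i\ge1). \tag{5}$$

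We first show that
$$\operatorname{tr}M+\zeta\le\delta\quad\text{at every point of }W(\psi)\text{ with }x=\bar x. \tag{6}$$
At such a point, (3) gives $(1+\zeta)^{2m+3}\le(1+\delta)\prod_{i=0}^m(1+\xi_i)^2$. By the inequality of arithmetic and geometric means,
$$(2m+3)(1+\zeta)\le1+\delta+2\sum_{i=0}^m(1+\xi_i).$$
By (5), $2\sum_i\xi_i=\zeta-\operatorname{tr}M$. Hence $\operatorname{tr}M+(2m+2)\zeta\le\delta$, which proves (6).

Let $L$ be the matrix with rows $\ell_0,\dots,\ell_m$. It has rank $n$ because $P$ is bounded. By Definition 2.1(ii), the set $\bar x+\{v:\|Lv\|_\infty<1\}$ contains no mixed-integer point. Lemmas 2.3 and 2.4 give a random split vector $w$ with
$$\mathbb E\,\mu_w(\bar x)\ge1/4,\qquad \mathbb E\,ww^T\preceq L^TL/4.$$
Let $\alpha=L(L^TL)^{-1}w$. Then $w=L^T\alpha$ and $\mathbb E\,\alpha\alpha^T\preceq I/4$. Using (5) and $M\succeq\xi\xi^T$, we obtain on $W(\psi)$
$$|w^T(x-\bar x)|\le F_w:=2\sqrt{\alpha^TM\alpha}+\sum_{i=0}^m|\alpha_i|M_{ii}+|\alpha_0|\zeta.$$
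The function $F_w$ is concave, so Lemma 2.2 applies to it.

(i) Fix a pre-image of $\bar x$ in $\mathcal S(W(\psi))$. At this one point, $F_w\ge\mu_w(\bar x)$ holds for every $w$. Moreover, $\mathbb E\,\alpha^TM\alpha\le\operatorname{tr}M/4$ and $\mathbb E|\alpha_i|\le1/2$. Taking expectations and using (6), we get
$$\frac14\le\sqrt\delta+\frac\delta2.$$
This forces $\delta>1/20$.

(ii) For each $w$, write $\bar x$ as a convex combination of points of $P'$ outside $S(w,\lfloor w^T\bar x\rfloor)$. The same combination of their pre-images is a point of $W(\psi)$ with $x=\bar x$, now depending on $w$. At this point, Lemma 2.2 and (6) give
$$\mu_w(\bar x)\le\|\alpha\|_2(2\sqrt\delta+\delta).$$
The vectors $\alpha$ lie in a subspace of dimension $n_1$, so $\mathbb E\|\alpha\|_2\le\sqrt{n_1}/2$. Consequently $1/4\le\sqrt{n_1\delta}+n_1\delta/2$, and $n_1\delta>1/20$. □

The factor $n_1$ is gained because, in the extended space, a single matrix $M$ must serve all splits.

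### 3.2 Repeated extended LP formulations

We next replace $W(\psi)$ by a polytope.

**Lemma 3.2.** *There is a rational polytope $W'\supseteq W(\psi)$ with $\operatorname{proj}_x(W')\subseteq P$ such that $\Psi<\frac{20}{21}\psi$ on $\operatorname{proj}_x(\mathcal S(W'))$.*

**Proof.** Choose rational polytopes $W_1\supseteq W_2\supseteq\cdots$ that project into $P$ and have intersection $W(\psi)$. Suppose that each $\mathcal S(W_j)$ contains a point $p_j$ with $\Psi\ge\frac{20}{21}\psi$. Passing to a subsequence, assume that $p_j\to p$.

For any split set $S$, the point $p_j$ is a convex combination of two points of $W_j\setminus S$. As $S$ is open, compactness gives $p\in\operatorname{conv}(W(\psi)\setminus S)$. Thus $p\in\mathcal S(W(\psi))$. Since $\Psi$ is continuous on $P$, this contradicts Lemma 3.1(i). □

**Theorem 3.3.** *Consider an $(m,\Delta)$-instance, and let $R=\lceil21(3m+2)\ln\Delta\rceil$.*

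*(i) There is a procedure with $R$ stages of one round each that derives $g<1$. Every stage uses an extended LP formulation with $O(m^2)$ additional variables.*

*(ii) The inequality $g<1$ holds on $\mathcal S^{n_1R}(P)$.*

*If the instance is pure, one further round derives $g\le0$ in both cases.*

**Proof.** On $P$ we have $\Psi\le\psi_0:=\Delta^{2m+2}$, and $g(x)\ge1$ implies $\Psi(x)\ge\Delta^{-m}$.

Let $\psi_j=(20/21)^j\psi_0$. In stage $j$ use (4) with $P'=P^{j-1}$, replacing $W(\psi_{j-1})$ by the polytope of Lemma 3.2. By induction, $\Psi<\psi_j$ on $P^j$ for $j\ge1$. As $\ln(21/20)>1/21$, we have $\psi_R\le\Delta^{-m}$, which proves (i).

Part (ii) follows in the same way from Lemma 3.1(ii) and $\ln(1+\frac1{20n_1})>\frac1{21n_1}$. For a pure instance, the split set $S(c,d)$ then yields $g\le0$. □

By Lemma 3.1(i), the explicit formulations (4) achieve the same bound. Their constraints (2) and (3) change between stages only through the number $\psi$. By [6, Theorem 5.1], the bound also holds if the strongest extended LP formulation is used in every stage.

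### 3.3 Sets with many inequalities

For a polytope $P'$ whose vertices are the columns of $V$, the strongest formulation of [6] is
$$X(P')=\{(x,y):x=Vy,\ \mathbf 1^Ty=1,\ y\ge0\}.$$
With this formulation the dependence on $m$ can be removed.

**Theorem 3.4.** *For every $(m,\Delta)$-instance, the procedure $P^j=\operatorname{proj}_x(\mathcal S(X(P^{j-1})))$ derives $g<1$ within $O(n_1\log^2(n_1+1)\log\Delta)$ rounds.*

**Proof.** See the appendix. □

## 4 Limitations of extended formulations

We now construct an instance on which every procedure is slow. As in the example of Cook, Kannan and Schrijver [11], we follow the apex of a pyramid whose base lies in the integer hull. As in [6, Corollary 4.7], lifting does not help on the pyramid because it is a simplex. We choose the base so that $r$ rounds lower the apex by only an $O(\sqrt r/m)$ fraction of its height.

### 4.1 The integer program

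Let $N$ be a sufficiently large even integer, let $\tau=N^2$, and let $p$ be a prime with $9\tau^2<p\le18\tau^2$. Define
$$K=\{v\in\mathbb R^N_+:\mathbf 1^Tv=N\tau\}.$$
For $u\in\mathbb R^N$, we write $\bar u$ for the average of its components. The next lemma is a variant of the usual averaging argument for lattices obtained from linear codes [15].

**Lemma 4.1.** *There are $B\in\mathbb Z^{(N/2)\times N}$ and $b^*\in\mathbb Z^{N/2}$ with the following properties.*

*(i) No $v\in K\cap\mathbb Z^N$ satisfies $Bv\equiv b^*\pmod p$.*

*(ii) Let $u=w_v+B^Tw_z/p$, where $w_v$ and $w_z$ are integral. If $w_z\not\equiv0\pmod p$, or if $u$ is not a multiple of $\mathbf 1$, then*
$$\sum_{i=1}^N\sqrt{\tau|u_i-\bar u|}\ge N/20. \tag{7}$$

**Proof.** As $\sqrt{|u_i-u_{i+1}|}\le\sqrt{|u_i-\bar u|}+\sqrt{|u_{i+1}-\bar u|}$, inequality (7) follows from
$$\sum_{i<N}\sqrt{\tau|u_i-u_{i+1}|}\ge N/10. \tag{8}$$
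If $w_z\equiv0\pmod p$, then $u$ is integral and nonconstant, so some term of (8) is at least $\sqrt\tau=N$.

Choose the entries of $B$ independently and uniformly from $\{0,\dots,p-1\}$, and fix a nonzero residue class $w_z$. The $N-1$ differences $u_i-u_{i+1}$, taken modulo 1, are independent and uniform on the multiples of $1/p$. Their distances $d_i$ to $\mathbb Z$ do not depend on $w_v$, and
$$\mathbb E\,e^{-10\sqrt{\tau d_i}}\le\frac1p+2\int_0^\infty e^{-10\sqrt{\tau t}}\,dt=\frac1p+\frac1{25\tau}\le\frac1{20\tau}.$$
By Markov's inequality, $\sum_i\sqrt{\tau d_i}<N/10$ has probability at most $e^N(20\tau)^{1-N}$. There are at most $p^{N/2}\le(5\tau)^N$ residue classes. The total failure probability is thus at most $20\tau(e/4)^N<1$, and some $B$ satisfies (ii).

Finally,
$$|K\cap\mathbb Z^N|\le\binom{N\tau+N}{N}\le(3\tau)^N<p^{N/2}.$$
Hence some residue class $b^*$ is not attained by $Bv$, which proves (i). □

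We next place this lattice-free simplex inside an integer hull. Let $2^{l-1}\le p<2^l$ and
$$\Gamma=2^lp=p+\sum_{i=0}^{l-1}2^ip.$$
Expanding the first summand $p$ in binary, we can write $\Gamma=k_1+\dots+k_J$, where $J\le2l$, $k_1=1$, and every $k_j$ divides $\Gamma$.

For a positive integer $H$, let $P$ be the polytope of all $x=(v,z,t,h)\in\mathbb R^N\times\mathbb R^{N/2}\times\mathbb R^J\times\mathbb R$ such that
$$
\begin{gathered}
v\ge0,\qquad \mathbf 1^Tv=N\tau t_1,\qquad Bv-pz=t_1b^*,\\
\sum_{j=1}^Jk_jt_j=\Gamma,\qquad 0\le h\le Ht_j\quad(j=1,\dots,J).
\end{gathered} \tag{9}
$$
All variables are required to be integral. For $v\in K$, define
$$x(v,h)=\big(v,\ (Bv-b^*)/p,\ \mathbf 1,\ h\big).$$
Note that $x(\tau\mathbf 1,H)\in P$.

**Lemma 4.2.** *Every integer point of $P$ has $h=0$. Furthermore, $x(v,0)\in\operatorname{conv}(P\cap\mathbb Z^n)$ for all $v\in K$.*

**Proof.** An integer point with $h>0$ has $t\ge\mathbf 1$, and hence $t=\mathbf 1$. This contradicts Lemma 4.1(i).

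For the second claim, we may assume that $v$ is a vertex of $K$, and thus integral. With $z=(Bv-b^*)/p$ and unit vectors $e_j$, we have
$$x(v,0)=\frac1\Gamma\,(\Gamma v,\Gamma z,\Gamma e_1,0)+\sum_{j\ge2}\frac{k_j}\Gamma\Big(0,0,\frac\Gamma{k_j}e_j,0\Big).$$
This is a convex combination of points of $P$. They are integral because $p$ and all $k_j$ divide $\Gamma$. □

### 4.2 The effect of one extended formulation

Let $r_0=\lfloor(N/8000)^2\rfloor$. The next proof smooths the apex of the pyramid with a shifted barrier of the form $\sum_i1/y_i$, in the spirit of [3].

**Lemma 4.3.** *Let $\eta\ge N^2$ and $1\le r\le r_0$. Let $Q$ be a convex set whose projection contains $P\cap\mathbb Z^n$ and $x(\tau\mathbf 1,\eta)$. Then*
$$x\big(\tau\mathbf 1,\ \eta(1-4000\sqrt r/N)\big)\in\operatorname{proj}_x(\mathcal S^r(Q)).$$

**Proof.** Let $T$ be the simplex in $(v,h)$-space with base $K\times\{0\}$ and apex $(\tau\mathbf 1,\eta)$, that is,
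$$T=\{(v,h):v\in K,\ 0\le h\le\eta v_i/\tau\text{ for all }i\}.$$
Choose a pre-image in $Q$ of $x(v,h)$ for each vertex $(v,h)$ of $T$. For the base vertices, Lemma 4.2 allows us to choose convex combinations of pre-images of integer points. These choices extend to an affine map $\Lambda:T\to Q$ such that $\Lambda(v,h)$ projects to $x(v,h)$. Pre-images of integer points lie in no split set, so
$$\Lambda(v,0)\in\mathcal S^j(Q)\quad\text{for all }v\in K,\ j\ge0. \tag{10}$$

Set
$$\beta=\frac{800\sqrt r}N,\qquad \varepsilon=\frac1{2\sqrt r},\qquad \delta=4\varepsilon^2\beta=\frac\beta r,$$
and note that $\eta\delta\ge1$. For $y\in\mathbb R^N$ with $y>0$, define
$$v(y)=\tau(\mathbf 1+y-\bar y\mathbf 1),\qquad U(y)=\frac1N\sum_{i=1}^N\Big(y_i+\frac{\beta^2}{y_i}\Big).$$
We have $U(y)\ge\bar y$, and $(v(y),h)\in T$ whenever $0\le h\le\eta(1-\bar y)$. We prove by induction on $j$ that
$$0\le h\le\eta(1-2U(y)-j\delta)\quad\Longrightarrow\quad\Lambda(v(y),h)\in\mathcal S^j(Q). \tag{11}$$
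Taking $j=r$ and $y=\beta\mathbf 1$ then gives the lemma, as $1-2U(y)-r\delta=1-5\beta$.

The case $j=0$ follows from $\Lambda(T)\subseteq Q$. Assume (11) for $j$, and let $(y,h)$ satisfy its hypothesis for $j+1$. Adding a multiple of $\mathbf 1$ to $y$ does not change $v(y)$. We may therefore assume that $y$ minimizes $U$ among the positive points of this line. The minimum exists because $U$ tends to infinity at both ends. At the minimum $\sum_i\beta^2/y_i^2=N$, so the Cauchy–Schwarz inequality gives
$$\sum_i1/y_i\le N/\beta. \tag{12}$$

Fix a split set $S=S(w,\gamma)$ with $w=(w_v,w_z,w_t,w_h)$. We must show that $\Lambda(v(y),h)\in\operatorname{conv}(\mathcal S^j(Q)\setminus S)$. By (10), it suffices to show this with $h$ replaced by some $h'\ge h$. By the induction hypothesis we may also assume that $\Lambda(v(y),h)\in S$. With $u=w_v+B^Tw_z/p$, we have
$$w^Tx(v,h)=u^Tv+w_hh+w_t^T\mathbf 1-w_z^Tb^*/p. \tag{13}$$

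*Case 1: $w_h\ne0$.* Some $h'\in[h,h+1]$ makes (13) an integer at $v=v(y)$. As $\eta\delta\ge1$, the induction hypothesis gives $\Lambda(v(y),h')\in\mathcal S^j(Q)\setminus S$.

*Case 2: $w_h=0$.* If $w_z\equiv0\pmod p$ and $u$ is a multiple of $\mathbf 1$, then (13) is an integer for all $v\in K$, contrary to our assumption. Hence (7) holds. By the Cauchy–Schwarz inequality and (12),
$$\tau\sum_i|u_i-\bar u|\,y_i\ge\frac{(N/20)^2}{N/\beta}=\frac1\varepsilon. \tag{14}$$

For $|\theta|\le\varepsilon$, let $y_i(\theta)=y_i\,(1+\theta\operatorname{sgn}(u_i-\bar u))$. The function $u^Tv(y(\theta))$ is affine in $\theta$, and its slope is the left-hand side of (14). Consequently, (13) takes the values $\gamma$ and $\gamma+1$ at some $\theta_-\in[-\varepsilon,0)$ and $\theta_+\in(0,\varepsilon]$.

Let $\theta\in\{\theta_-,\theta_+\}$ be random with mean zero. As $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$, inequality (12) implies
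$$\mathbb E\,U(y(\theta))\le U(y)+2\varepsilon^2\beta=U(y)+\delta/2.$$
We also have $\bar y\le U(y)\le1/2$. The average of $y(\theta)$ is thus at most $3/4$, and $v(y(\theta))\in K$. Put
$$h(\theta)=\eta\big(1-2U(y(\theta))-j\delta\big)^+.$$
By (10) or (11), both points $\Lambda(v(y(\theta)),h(\theta))$ lie in $\mathcal S^j(Q)$, and neither lies in $S$. Their expectation is $\Lambda(v(y),h')$, where
$$h'\ge\eta(1-2U(y)-(j+1)\delta)\ge h.$$
This completes the induction. □

### 4.3 The number of rounds

Applying Lemma 4.3 repeatedly gives a lower bound for every procedure.

**Theorem 4.4.** *There are constants $c_0>0$ and $m_0$ such that, for all integers $m\ge m_0$ and $\Delta\ge m^{22}$, there is a pure $(m,\Delta)$-instance with the following property. Every procedure that derives $g\le0$ with $\lambda$ stages and $R$ rounds, using arbitrary convex extended formulations, satisfies*
$$R\ge c_0\min\Big\{m^2\ln\Delta,\ \frac{m^2\ln^2\Delta}{\lambda}\Big\}.$$

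**Proof.** Let $N$ be the largest even integer with $3N\le m$. Take (9) with $H=\lfloor(\Delta-1)/\Gamma\rfloor$ and $g=h$. Counting each equation twice, there are $2N+J+5\le m$ inequalities, and we repeat rows to have exactly $m$.

Since $\Gamma\le2p^2\le N^9/2$, we have $H\ge\Delta/N^9$. Therefore $H\ge N^3$ and $H/N^2\ge\sqrt\Delta$. On $P$ we have $0\le t_j\le\Gamma$, so $h$ and all slacks are at most $H\Gamma\le\Delta-1$. By Lemma 4.2, this is a pure $(m,\Delta)$-instance.

Divide the stages of the procedure into blocks of at most $r_0$ rounds, using at most $\lambda+R/r_0$ blocks in total. The integer points of $P$ remain in the projection throughout. Suppose that the projection contains $x(\tau\mathbf 1,\eta)$ with $\eta\ge N^2$ before a block of $r$ rounds. By Lemma 4.3, it afterwards contains such a point of height at least $\eta e^{-8000\sqrt r/N}$, since $1-a\ge e^{-2a}$ for $0\le a\le1/2$.

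The initial height is $H$. By the Cauchy–Schwarz inequality, the sum of $\sqrt r$ over all blocks is at most $\sqrt{R(\lambda+R/r_0)}$. A point of height at least $N^2$ therefore survives unless
$$R\Big(\lambda+\frac R{r_0}\Big)>\Big(\frac{N\ln(H/N^2)}{8000}\Big)^2\ge\Big(\frac{N\ln\Delta}{16000}\Big)^2.$$
In that case $R\lambda$ or $R^2/r_0$ is at least half of the last expression. The result follows, as $N=\Theta(m)$ and $r_0=\Theta(m^2)$. □

**Corollary 4.5.** *Let $m\ge m_0$ and $\Delta\ge m^{22}$. Over pure $(m,\Delta)$-instances, the worst-case number of rounds needed to derive $g\le0$ is*

*(i) $\Theta(m^2\log\Delta)$ in the original space, with one extended LP formulation, or with at most $\ln\Delta$ successive ones;*

*(ii) $\Theta(m\log\Delta)$ if the number of extended LP formulations is unrestricted.*

*On the instance of Theorem 4.4, every derivation with $O(m\log\Delta)$ rounds has $\Omega(m\log\Delta)$ stages.*

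**Proof.** The upper bounds follow from Theorem 3.3 and $n\le m$. The lower bounds follow from Theorem 4.4, using $\lambda\le R$ in (ii). □

The instance of Theorem 4.4 has $\Theta(m)$ integer variables. Consequently, in the same range of $\Delta$, Theorem 3.4 is tight up to the factor $\log^2(n_1+1)$.

## 5 Concluding remarks

In the range of Corollary 4.5, extended LP formulations reduce the worst-case number of rounds by a linear factor, as they do for 0-1 sets. No single formulation achieves this reduction, and no sequence of formulations achieves more.

Two questions remain open. Our bounds match when $\lambda=O(\log\Delta)$ and when the formulation is renewed in every round, but we do not know the exact trade-off in between. Also, Lemma 3.2 does not bound the number of inequalities. We do not know whether adding only polynomially many linear inequalities in each lifting can give the same gain as (2) and (3).

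## Appendix

### Proof of Theorem 3.4

Below, $C_1,C_2,\dots$ are absolute positive constants.

The map $x\mapsto(x_1,\dots,x_{n_1},c^Tx)$ has rank $\nu\in\{n_1,n_1+1\}$. Dropping its last component if it is redundant, we obtain a linear map onto $\mathbb R^\nu$ that keeps the integer variables and determines $g$. We identify points with their images. Let $K$ now denote the image of $\{x:s_i(x)\ge0,\ i=1,\dots,m\}$. It is a convex body whose interior is the image of $\{x:s_i(x)>0,\ i=1,\dots,m\}$. Hence $\operatorname{int}K$ contains $P$, and contains no mixed-integer point with $g>0$.

We use two known results.

(a) The entropic barrier $\Phi$ of $K$ is self-concordant and satisfies $\nabla\Phi\nabla\Phi^T\preceq\nu\nabla^2\Phi$. For $x\in\operatorname{int}K$, the matrix $\nabla^2\Phi(x)^{-1}$ is the covariance of a log-concave distribution on $K$ with mean $x$ [8, 9]. Write $\|v\|_x^2=v^T\nabla^2\Phi(x)v$. By self-concordance, if $\|v\|_x<1$, then $x+v\in\operatorname{int}K$ and $\nabla^2\Phi(x+v)\succeq(1-\|v\|_x)^2\nabla^2\Phi(x)$ [17].

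(b) Let $X$ be a centered log-concave vector in $\mathbb R^\nu$, and let $G$ be a centered Gaussian vector with the same nonsingular covariance. Then $\mathbb E\|G\|\le C_1\ln(\nu+1)\,\mathbb E\|X\|$ for every gauge $\|\cdot\|$ [5, Theorem 1.5 and Corollary 1.6].

**The potential.** Let $\varphi=e^{-\Phi/(2\nu)}$. By (a),
$$\nabla^2(-2\nu\varphi)=\varphi\Big(\nabla^2\Phi-\frac{\nabla\Phi\nabla\Phi^T}{2\nu}\Big)\succeq\frac\varphi2\nabla^2\Phi, \tag{15}$$
so $\varphi$ is concave. For $x,z\in P$, the point $z+(z-x)/\Delta$ lies in $\operatorname{int}K$. Concavity and positivity then give $\varphi(z)\ge\varphi(x)/(\Delta+1)$.

Define $\widetilde\Psi=(g^+)^{2\nu+2}/\varphi^{2\nu}$. Its maximum on $P$ is at most $(\Delta+1)^{4\nu+2}$ times its value at any point of $P$ with $g\ge1$. It therefore suffices to show that every stage divides the maximum of $\widetilde\Psi$ by $1+\Omega(1/\ln^2(\nu+1))$.

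Let $P'$ be the current polytope, and let $(\bar x,\bar y)\in\mathcal S(X(P'))$ with $g(\bar x)>0$. Let $Z$ be a random vertex of $P'$ with distribution $\bar y$, so that $\mathbb EZ=\bar x$. Lemma 2.2, applied to $F(x,y)=\sum_jy_j|w^T(V_j-\bar x)|$, shows that
$$\mathbb E|w^T(Z-\bar x)|\ge\mu_w(\bar x)\quad\text{for every split vector }w. \tag{16}$$

**A lower bound on the spread of $Z$.** Let $\ell(v)=g(\bar x+v)/g(\bar x)-1$, and consider the Euclidean norm $|v|^2=\|v\|_{\bar x}^2+\ell(v)^2$. Put
$$D=\{v:\bar x\pm v\in\operatorname{int}K,\ |\ell(v)|<1\}.$$
Then $\bar x+D$ contains no mixed-integer point, and the gauge of $D$ satisfies $\|v\|_D\le|v|$.

Let $G$ be a standard Gaussian vector for $|\cdot|$, with density $\rho$. Its covariance is at most $\nabla^2\Phi(\bar x)^{-1}$. By Jensen's inequality, increasing the covariance can only increase an expected gauge. Facts (a) and (b) therefore give
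$$\mathbb E\|G\|_D\le2\,\mathbb E\|G\|_{K-\bar x}+\mathbb E|\ell(G)|\le\kappa:=C_2\ln(\nu+1),$$
where we take $\kappa\ge1$.

We truncate the Gaussian; see [5] and [18, Section 5.2] for related estimates. Let
$$f_0(v)=\sqrt{\rho(v)}\,\min\{1,(2\kappa+1-\|v\|_D)^+\}.$$
Markov's inequality gives $\|f_0\|^2\ge1/2$. The second factor is 1-Lipschitz and $\|\partial_v\sqrt\rho\|=|v|/2$, so $\|\partial_vf_0\|\le\frac32|v|$. The normalized multiple $f$ of $f_0((4\kappa+2)\,\cdot)$ vanishes outside $D/2$ and satisfies $\|\partial_vf\|\le C_3\kappa|v|$. Averaging (16) over the random split vector of Lemma 2.3, we obtain
$$\mathbb E\|Z-\bar x\|_{\bar x}+\mathbb E|\ell(Z-\bar x)|\ge\mathbb E|Z-\bar x|\ge\frac1{C_4\kappa}. \tag{17}$$

**The change in the potential.** Let $a=g(Z)/g(\bar x)$ and $t=\varphi(Z)/\varphi(\bar x)$. Define $\chi(a)=\sqrt a$ for $a\ge0$ and $\chi(a)=a$ otherwise. Then
$$(2\nu+3)a\le\frac{\widetilde\Psi(Z)}{\widetilde\Psi(\bar x)}+2\nu t+2\chi(a).$$
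For $a\ge0$ this is the inequality of arithmetic and geometric means, and for $a<0$ it is immediate. As $\mathbb Ea=1$,
$$\frac{\mathbb E\widetilde\Psi(Z)}{\widetilde\Psi(\bar x)}-1\ge2\nu\,\mathbb E(1-t)+\mathbb E\big(a+1-2\chi(a)\big). \tag{18}$$

Let $\omega(r)=r^2/(1+r)$, which is convex and increasing for $r\ge0$. A direct calculation gives $a+1-2\chi(a)\ge\omega(|a-1|)/6$, where $a-1=\ell(Z-\bar x)$.

If $\|v\|_{\bar x}<1/2$, then $\bar x+2v\in\operatorname{int}K$, and so $\varphi(\bar x+v)\ge\varphi(\bar x)/2$. By (a) and (15), the Hessian of $-2\nu\varphi/\varphi(\bar x)$ at $\bar x+v$ is then at least $\nabla^2\Phi(\bar x)/16$. This function therefore exceeds its tangent at $\bar x$ by at least $\|v\|_{\bar x}^2/32$ for $\|v\|_{\bar x}\le1/2$. By convexity, it exceeds the tangent by at least $\|v\|_{\bar x}/64$ for larger $v$. As $\mathbb EZ=\bar x$, we conclude that
$$2\nu\,\mathbb E(1-t)\ge\frac1{64}\,\mathbb E\,\omega(\|Z-\bar x\|_{\bar x}).$$

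Substituting these bounds in (18), and using Jensen's inequality and (17), gives
$$\max_{P'}\widetilde\Psi\ \ge\ \mathbb E\widetilde\Psi(Z)\ \ge\ \Big(1+\frac1{C_5\kappa^2}\Big)\widetilde\Psi(\bar x),$$
as required. □
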